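\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{PI control of first-order systems \\ through a delayed scattering channel: \\
The exact optimal decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-order plant $b/(s+a)$, $b>0$, is regulated by a PI controller through a
channel with round-trip delay $h>0$ and a scattering transformation. We maximize
the exponential decay rate of the loop jointly over the non-negative PI gains and
the positive channel impedance. The value $\sigma_{\sup}\approx2.3994/h$ has been
proposed as a plant-independent limit for this problem. We prove that it is the
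limit if and only if $ah\le\vartheta\approx14.415$. Beyond this threshold the
optimal rate is the positive solution of $\sigma(1+e^{h\sigma})=2a$, and its ratio
to $\sigma_{\sup}$ grows without bound with $ah$. It is then attained by exactly
one tuning, which has finite gains and is given by elementary formulae. We also
determine all the impedances that admit a prescribed rate $\sigma\ge\sigma_{\sup}$.
\end{abstract}

\section{Introduction}

A passive plant and a passive controller form a stable loop, but a delay in the
link between them can destroy this property. The remedy of \citet{anderson1989} is
to transmit scattering variables, so that the link behaves as a lossless
transmission line. The impedance $d$ of that line is left to the designer. It is
customarily matched to the terminations in order to suppress reflections
\citep{niemeyer1991}, although passivity holds for every $d>0$.

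\citet{castanos2015} proposed to choose $d$ so as to maximize the exponential decay
rate, for a plant $b/(s+a)$ and a PI controller with gains $k_p,k_i$. Their main
theorem states that, under the rule $d=\zeta_{\min}k_p$ with
$\zeta_{\min}\approx0.8336$, the least upper bound on the rate is
$\sigma_{\sup}\approx2.3994/h$, where $h$ is the round-trip delay. Their
Proposition~3 further asserts that no impedance does better, whatever the plant. The
argument identifies the best gains for each $d$ with a triple real characteristic
root and follows that root as $d\to\infty$. It therefore does not exclude a better
design at a finite impedance.

Multiple real roots have since been studied in depth under the name
multiplicity-induced dominancy. Roots of maximal multiplicity are known to be
rightmost for scalar lossless propagation models \citep{mazanti2020} and for
single-delay equations of arbitrary order \citep{boussaada2021}. Sufficient
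conditions for an intermediate multiplicity are given by \citet{boussaada2022}, and
PID tuning of first-order delayed plants is treated by \citet{ma2022}. A dominance
result certifies the decay rate of one design. To find the optimum over
$(k_p,k_i,d)$ one must also rule out all the others, and to our knowledge this has
not been done for the scattering loop.

This paper solves the three-parameter problem for all real $a$ and all $b,h>0$.
There is a threshold $\vartheta\approx14.415$. If $ah<\vartheta$, the least upper
bound is $\sigma_{\sup}$ and it is not attained. If $ah\ge\vartheta$, it is the
positive solution of $\sigma(1+e^{h\sigma})=2a$, and it is attained only by
\[
 k_p=\frac ab\;,\qquad k_i=\frac{\sigma(2a-\sigma)}b\;,\qquad d=\frac{a-\sigma}b\;.
\]
The proposed limit is thus proved for $ah\le\vartheta$ and disproved for
$ah>\vartheta$. The analysis starts from two classical properties of entire
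functions without zeros in a half-plane, namely positivity of the coefficients and
monotonicity of the phase \citep{levin}. See \citet{silva2001} for the use of the
related Hermite--Biehler theory in PI stabilization. The main step is to show that,
at rates $\sigma\ge\sigma_{\sup}$, an impedance admits suitable gains only if it
admits gains that pass a small-gain test.

Section~\ref{sec:problem} formulates the problem and derives necessary conditions
for a given decay rate. Section~\ref{sec:tuning} treats rates at or above
$\sigma_{\sup}$, then large impedances, and combines both into the main theorem and
a design procedure. Section~\ref{sec:conc} concludes.

\section{Problem statement} \label{sec:problem}

The plant and the controller are
\[
 \dot x=-ax+bu_1\;,\quad y_1=x\;,\qquad\text{and}\qquad
 \dot\xi=u_0\;,\quad y_0=k_pu_0+k_i\xi\;.
\]
Throughout, $a\in\mathbb R$ and $b>0$. The plant is passive when $a\ge0$, but the
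proofs do not need this. At the ends $l=0,1$ of the channel, the port variables
$\mu_l,\upsilon_l$ are encoded as $s_l^\pm=\mu_l\pm d\upsilon_l$. They are
transmitted according to
\[
 s_1^+(t)=s_0^+(t-h_1)\;,\qquad s_0^-(t)=s_1^-(t-h_2)\;,\qquad h=h_1+h_2>0\;.
\]
The loop is closed by $u_0=\upsilon_0-y_1^\star$, $\mu_0=-y_0$, $u_1=\mu_1$ and
$\upsilon_1=y_1$, where $y_1^\star$ is the reference. For $y_1^\star=0$, the plant
and the controller reflect the incoming waves with the respective coefficients
\begin{equation} \label{eq:refl}
 \frac{s+a-bd}{s+a+bd}\qquad\text{and}\qquad\frac{(k_p-d)s+k_i}{(k_p+d)s+k_i}\;.
\end{equation}
The characteristic quasipolynomial is
\begin{multline} \label{eq:p}
 p(s)=\big((k_p+d)s+k_i\big)(s+a+bd)\\
 -e^{-hs}\big((k_p-d)s+k_i\big)(s+a-bd)\;,
\end{multline}
which is equation (14) of \citet{castanos2015} with its terms regrouped.

\begin{definition}
A \emph{tuning} is a triple $(k_p,k_i,d)$ with $k_p,k_i\ge0$ and $d>0$. Its
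\emph{decay rate} is $\gamma=-\sup\{\re s:p(s)=0\}$. We set
\[
 \sigma_d^\ast=\sup_{k_p,k_i\ge0}\gamma\;,\qquad
 \sigma^\ast=\sup_{d>0}\sigma_d^\ast\;.
\]
\end{definition}

The loop is $\sigma$-stable for every $\sigma<\gamma$ and for no $\sigma>\gamma$.
Our problem is to compute $\sigma^\ast$ and to find the tunings that attain it.

\begin{definition}
Let $\eta_{\sup}\approx2.3994$ be the positive solution of $\eta\tanh(\eta/2)=2$,
and let
\[
 \sigma_{\sup}=\frac{\eta_{\sup}}h\;,\qquad \zeta_{\min}=\frac2{\eta_{\sup}}\;,\qquad
 \vartheta=\frac{\eta_{\sup}(1+e^{\eta_{\sup}})}2\approx14.415\;.
\]
\end{definition}

The constants $\eta_{\sup}$, $\sigma_{\sup}$ and $\zeta_{\min}$ are those of
\citet{castanos2015}. The only numerical facts about them needed in the proofs are
\begin{equation} \label{eq:num}
 2.39<\eta_{\sup}<2.4\;,\qquad
 e^{\eta_{\sup}}=\frac{\eta_{\sup}+2}{\eta_{\sup}-2}>11\;.
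\end{equation}

\subsection{Restrictions imposed by a given decay rate}

Fix $\sigma>0$ and introduce the dimensionless quantities $z=h(s+\sigma)$,
$\eta=h\sigma$, $E=e^\eta$ and
\begin{equation} \label{eq:scale}
\begin{aligned}
 P&=h(a+bd-\sigma)\;, & Q&=h(a-bd-\sigma)\;,\\
 u&=\frac{hk_i}{d+k_p}-\eta\;, & r&=E\,\frac{d-k_p}{d+k_p}\;.
\end{aligned}
\end{equation}
Notice that $Q<P$. With
\begin{equation} \label{eq:v}
 v=r\eta+E(u+\eta)\;,
\end{equation}
the function $F(z)=h^2e^{z/2}p(s)/(d+k_p)$ takes the form
\begin{equation} \label{eq:F}
\begin{gathered}
 F(z)=M(z)e^{z/2}-N(z)e^{-z/2}\;,\\
 M(z)=(z+u)(z+P)\;,\qquad N(z)=(v-rz)(z+Q)\;.
\end{gathered}
\end{equation}
Thus $\gamma\ge\sigma$ if and only if $F$ has no zeros in
$\mathbb C_+=\{z:\re z>0\}$. The first coefficients of $F(z)=\sum_kf_kz^k$ are
\begin{equation} \label{eq:f}
\begin{aligned}
 f_0&=uP-vQ\;,\\
 2f_1&=(2+u)P+(v+2r)Q-2(v-u)\;,\\
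 f_2&=1+r+\tfrac12(u+v+P-rQ)+\tfrac18f_0\;.
\end{aligned}
\end{equation}
Items (i) and (ii) below are classical in nature \citep{hale,levin}. We prove them
because zeros on the imaginary axis and the case $|r|=1$ must be allowed.

\begin{proposition} \label{prop:nec}
Suppose that the function $F$ in \eqref{eq:F} has no zeros in $\mathbb C_+$. Then:
\begin{enumerate}
 \item[(i)] $|r|\le1$.
 \item[(ii)] All $f_k$ are non-negative, and $\re\big(F'(j\omega)/F(j\omega)\big)\ge0$
 for every real $\omega$ with $F(j\omega)\ne0$.
 \item[(iii)] $u\ge-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function $z^{-2}(M-e^{-z}N)$, evaluated at $z+2\pi jk$, converges locally
uniformly to $1+re^{-z}$ as $k\to\infty$. If $r\ne0$, Hurwitz's theorem gives zeros
of $F$ whose real parts tend to $\ln|r|$.

(ii) If $N\equiv0$, then $u,P\ge0$ and the claim is immediate. Otherwise the large
zeros satisfy $e^z=N/M$, so that $|\re z|=O(\ln|z|)$. In particular, only finitely
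many zeros are real. Write the others as $z_k=-x_k+jy_k$ and $\bar z_k$, with
$x_k\ge0$ and $y_k>0$. Since $F$ has order one, $\sum|z_k|^{-3/2}<\infty$, and hence
$\sum(1+x_k)/y_k^2<\infty$. Hadamard's factorization can therefore be written as
\[
 F(z)=Ce^{\beta z}\,\Pi(z)\prod_k\frac{(z+x_k)^2+y_k^2}{x_k^2+y_k^2}\;,
\]
where $C,\beta$ are real and $\Pi$ is a monic polynomial with non-positive real
roots. For $t>0$,
\[
 0\le\frac1t\ln\frac{(t+x_k)^2+y_k^2}{(t-x_k)^2+y_k^2}
 \le\frac{4x_k}{(t-x_k)^2+y_k^2}\le\frac{4x_k}{y_k^2}\;.
\]
By dominated convergence, $t^{-1}\ln|F(t)/F(-t)|\to2\beta$ as $t\to\infty$. By
\eqref{eq:F} this limit is zero, and $F(t)>0$ for large $t$. So $\beta=0$ and $C>0$.
Each remaining factor has non-negative coefficients, and its logarithmic derivative
has non-negative real part on the imaginary axis. Both properties pass to the
product.

(iii) By (ii), all derivatives of $e^{z/2}F=Me^z-N$ at the origin are non-negative.
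Those of order $2$ and of order $k\ge3$ give
\[
 (2+u)(2+P)\ge2-2r\ge0\;,\qquad (k+u)(k+P)\ge k\;.
\]
If $u\le-3$, take the integer $k\ge3$ with $-1<k+u\le0$. The second inequality
forces $k+P<-k$. But then $(k+1+u)(k+1+P)<0$, a contradiction. If $-3<u<-2$, the
second inequality with $k=3$ gives $P>0$, which violates the first.
\end{proof}

\section{Optimal tuning of the scattering loop} \label{sec:tuning}

\subsection{Reaching and exceeding $\sigma_{\sup}$}

We first decide which impedances admit a prescribed rate $\sigma\ge\sigma_{\sup}$.

\begin{proposition} \label{prop:above}
Consider the loop \eqref{eq:p} with $a\in\mathbb R$ and $b,h>0$. Let $d>0$ and
$\sigma\ge\sigma_{\sup}$.
\begin{enumerate}
 \item[(i)] There exist $k_p,k_i\ge0$ with $\gamma\ge\sigma$ if and only if
 \begin{equation} \label{eq:crit}
  e^{h\sigma}\big(\sigma+|a-bd-\sigma|\big)\le a+bd\;.
 \end{equation}
 In that case, $\gamma=\sigma$ for the gains
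 \begin{equation} \label{eq:gains}
  k_p=d\coth\frac{h\sigma}2\;,\qquad k_i=(d+k_p)\big(\sigma+|a-bd-\sigma|\big)\;.
 \end{equation}
 \item[(ii)] If equality holds in \eqref{eq:crit}, no other gains give
 $\gamma\ge\sigma$. In particular, $\sigma_d^\ast=\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put
\[
 w=|Q|\;,\qquad T=\eta(E-1)\;,\qquad \hat P=T+Ew\;,\qquad \epsilon=1+r\;.
\]
Condition \eqref{eq:crit} reads $P\ge\hat P$, the gains \eqref{eq:gains} correspond
to $r=-1$ and $u=w$, and \eqref{eq:v} becomes $v=T+\eta\epsilon+Eu$. From
$\eta\ge\eta_{\sup}$ and \eqref{eq:num} we have
\begin{equation} \label{eq:T}
 \eta>2.39\;,\qquad E>11\;,\qquad T\ge2(E+1)>24\;.
\end{equation}

Suppose that $P\ge\hat P$, $r=-1$ and $u=w$. Then $0<v=\hat P\le P$. In
$\mathbb C_+$ we have $|z+v|\le|z+P|$ and $|z+Q|\le|z+u|$, so $|e^{-z}N/M|<1$ and
$F$ has no zeros there. As shown in the proof of Proposition~\ref{prop:nec}(i), $F$
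has zeros with real parts tending to $\ln|r|=0$. Hence $\gamma=\sigma$.

The remaining assertions follow from this claim: \emph{if $F$ has no zeros in
$\mathbb C_+$ and $P\le\hat P$, then $P=\hat P$, $\epsilon=0$ and $u=w$.} We prove
it in five steps. Proposition~\ref{prop:nec} applies, so $0\le\epsilon\le2$ and
$u\ge-2$.

\medskip\noindent\emph{Step 1: $P>0$ and $u\ge0$.}
By \eqref{eq:T},
\[
 v+2r\ge v-2\ge E(2+u)\ge0\;,\qquad v-u\ge T+(E-1)u\ge4\;.
\]
If $P\le0$, then $Q<0$ and \eqref{eq:f} gives $f_1<0$. Hence $P>0$. Suppose that
$u<0$. Then $f_0\ge0$ gives $Q=-w$, and $f_1\ge0$ gives
\begin{align*}
 (2+u)P&\ge E(2+u)w+2T+2(E-1)u\\
 &=(2+u)\hat P-u(T-2E+2)>(2+u)\hat P\;.
\end{align*}
This contradicts $P\le\hat P$. Thus $u\ge0$, and consequently $v\ge T>24$.

\medskip\noindent\emph{Step 2: a forbidden crossing.}
Let $\Gamma=e^{-z}N/M$. For $\omega>0$ we have
$\Gamma(j\omega)=|\Gamma(j\omega)|e^{-j\theta(\omega)}$, where
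\[
 \theta(\omega)=\omega-\arctan\frac u\omega+\arctan\frac Q\omega
 +\arctan\frac\omega P+\arctan\frac{r\omega}v\;.
\]
There is no $\omega>0$ such that
\begin{equation} \label{eq:cross}
 \omega^2\ge\eta Q\;,\qquad|\Gamma(j\omega)|>1\;,\qquad\theta(\omega)\in2\pi\mathbb Z\;.
\end{equation}
Indeed, at such a point $\Gamma$ is a real number greater than one,
$\re(M'/M)\ge0$ by Step~1, and
\[
 \re\frac{N'}N=\frac Q{Q^2+\omega^2}-\frac{rv}{v^2+r^2\omega^2}
 \le\frac1\eta+\frac1{24}<\frac12\;.
\]
Therefore
\[
 \frac{F'}F=\frac{(M'/M+1/2)+\Gamma\,(1/2-N'/N)}{1-\Gamma}
\]
has negative real part, contrary to Proposition~\ref{prop:nec}(ii).

\medskip\noindent\emph{Step 3: the modulus of $\Gamma$.}
Let $\hat M=(z+u)(z+\hat P)$ and $\hat N=(v-rz)(z+w)$. At $z=j\omega$, $\omega>0$,
we have $|N|=|\hat N|$ and $|M|\le|\hat M|$, with strict inequality if $P<\hat P$.
Both $\hat M$ and $\hat N$ equal $E(\eta+u)(\eta+w)$ at $z=\eta$. Hence
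\[
 \hat M-\hat N=(z-\eta)(\epsilon z+c)\;,\qquad
 c=\frac{vw-u\hat P}\eta=\epsilon w-(E-1)(u-w)\;.
\]
Write $\hat M+\hat N=m_2z^2+m_1z+m_0$, where
\[
 m_2=1-r\in[0,2]\;,\qquad m_1=u-rw+\hat P+v>0\;,\qquad m_0=u\hat P+vw\;.
\]
Multiplying $\hat M-\hat N$ by the conjugate of $\hat M+\hat N$ and taking real
parts gives
\begin{equation} \label{eq:mod}
 |\hat M(j\omega)|^2-|\hat N(j\omega)|^2=c\,R(\omega)-\epsilon\,\omega^2I(\omega)\;,
\end{equation}
with
\[
 R(\omega)=(m_1+\eta m_2)\omega^2-\eta m_0\;,\qquad
 I(\omega)=m_0+\eta m_1-m_2\omega^2\;.
\]
Notice that $R+\eta I=m_1(\omega^2+\eta^2)>0$.

\medskip\noindent\emph{Step 4: $c>0$ is impossible.}
If $c>0$, then $uP\le u\hat P<vw$. So $w>0$, and $f_0\ge0$ forces $Q=-w$. Let
$\omega_1$ be the positive zero of $R$. On $(0,\omega_1)$ we have $R<0<I$, and thus
$|\Gamma(j\omega)|>1$ by \eqref{eq:mod}. Also $\theta(0^+)<0$. It suffices to show
that $\theta(\omega_1)>0$, since a zero of $\theta$ in $(0,\omega_1)$ satisfies
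\eqref{eq:cross}.

Put $n=u+w>0$ and $\lambda=1-1/T$. We have $m_0\ge Tn+2Euw$ and
\[
 m_1+\eta m_2=u-rw+E(2\eta+n)\le2E\eta+(E+1)n\;.
\]
By \eqref{eq:T}, $T/(2E)>1/\lambda$ and $(E+1)/(2E\eta)<1/4<\lambda/3$. Therefore
\begin{equation} \label{eq:w1}
 \omega_1^2=\frac{\eta m_0}{m_1+\eta m_2}
 \ge\frac{\frac T{2E}\,n+uw}{1+\frac{E+1}{2E\eta}\,n}
 >\frac{n/\lambda+uw}{1+\lambda n/3}\;.
\end{equation}
Let $\psi=\arctan(u/\omega_1)+\arctan(w/\omega_1)\in(0,\pi)$. Since
$\arctan(r\omega_1/v)\ge-\omega_1/T$, we have
$\theta(\omega_1)\ge\lambda\omega_1-\psi$. If $\lambda\omega_1\le\psi$, the
inequality $\cot y<1/y-y/3$, valid on $(0,\pi)$, yields
\[
 \frac{\omega_1^2-uw}{n\omega_1}=\cot\psi\le\cot(\lambda\omega_1)
 <\frac1{\lambda\omega_1}-\frac{\lambda\omega_1}3\;.
\]
This is the reverse of \eqref{eq:w1}. Hence $\theta(\omega_1)>0$.

\medskip\noindent\emph{Step 5: the case $c\le0$.}
Now $u\ge w$, so that $m_1\ge\hat P+v$ and $m_0\le um_1$. Moreover,
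$\hat P>10(\eta+w)$ and $v>10(\eta+u)$, whence
\[
 m_0+\eta m_1\ge(\eta+u)\hat P+(\eta+w)v>20(\eta+u)(\eta+w)\;.
\]
Consequently $R>0$ and $I>0$ on the interval
\[
 J=\Big(\sqrt{\eta u}\,,\ \sqrt{10(\eta+u)(\eta+w)}\Big)\;.
\]
By the Cauchy--Schwarz inequality, $\sqrt{10(\eta+u)}\ge3\sqrt\eta+\sqrt u$. The
length of $J$ thus satisfies $|J|\ge3\sqrt{\eta(\eta+w)}$. On $J$ we have
$\omega^2>\eta u\ge\eta Q$ and
\[
 \theta'(\omega)>\frac{23}{24}+\frac u{u^2+\omega^2}-\frac Q{Q^2+\omega^2}
 =\frac{23}{24}+\frac{(u-Q)(\omega^2-uQ)}{(u^2+\omega^2)(Q^2+\omega^2)}\;.
\]
If $Q\le\eta$, the last fraction is non-negative and $|J|>7$, so $\theta$ increases
by more than $6.7$ over $J$. If $Q>\eta$, then
$Q/(Q^2+\omega^2)\le1/(Q+\eta)<1/4$ and $|J|>3\sqrt2\,\eta>10$, so $\theta$
increases by more than $170/24>7$. In both cases the increase exceeds $2\pi$, and
there is an $\omega\in J$ with $\theta(\omega)\in2\pi\mathbb Z$.

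At this frequency Step~2 gives $|\Gamma(j\omega)|\le1$, that is,
\[
 0\le|M|^2-|N|^2\le|\hat M|^2-|\hat N|^2=cR-\epsilon\omega^2I\le0\;.
\]
Equality throughout forces $P=\hat P$ and $c=\epsilon=0$, and then $u=w$.
\end{proof}

\begin{remark} \label{rmk:interval}
Solving \eqref{eq:crit} for $d$ shows that a rate $\sigma\ge\sigma_{\sup}$ is
available exactly for the impedances $d>0$ with
\begin{equation} \label{eq:interval}
 a\,\frac{E-1}{E+1}\le bd\le\frac{a(E+1)-2\sigma E}{E-1}\;,\qquad E=e^{h\sigma}\;.
\end{equation}
The left side of \eqref{eq:crit} equals $e^{h\sigma}\max\{a-bd,\,2\sigma+bd-a\}$,
which increases strictly to infinity for $\sigma>0$. So, whenever \eqref{eq:crit}
holds at $\sigma_{\sup}$, the optimum $\sigma_d^\ast$ is the unique $\sigma>0$ that
turns it into an equality.
\end{remark}

\subsection{Approaching $\sigma_{\sup}$ with a large impedance}

For a fixed plant, \eqref{eq:interval} fails when $d$ is large. The next result
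finds the optimal gains in that regime and measures their distance to
$\sigma_{\sup}$. The limit $\sigma_d^\ast\to\sigma_{\sup}$ and the triple-root
tuning in (ii) are due to \citet{castanos2015}. The limiting quasipolynomial,
$z-2+e^{-z}(z+2)$, is the one analyzed by \citet{mazanti2020}.

\begin{proposition} \label{prop:large}
Fix $a\in\mathbb R$ and $b,h>0$. For all sufficiently large $d$, the supremum
$\sigma_d^\ast$ is attained by exactly one pair of gains. Both gains are positive,
and the following hold.
\begin{enumerate}
 \item[(i)] As $d\to\infty$, we have $d/k_p\to\zeta_{\min}$ and
 \begin{equation} \label{eq:asym}
  \sigma_d^\ast=\sigma_{\sup}-\frac1{bdh}
  \left(\frac{8a}{\eta_{\sup}^2}+2\max\{\sigma_{\sup}-a,0\}\right)+O(d^{-2})\;.
 \end{equation}
 \item[(ii)] If $ah<\eta_{\sup}$, then $-\sigma_d^\ast$ is a root of $p$ of
 multiplicity at least three.
 \item[(iii)] If $ah\ge\eta_{\sup}$, then $-\sigma_d^\ast$ is a root of $p$ of
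 multiplicity exactly two, and $d=k_p\tanh(h\sigma_d^\ast/2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $\nu=1/(bdh)$ and $\alpha=ah-\eta$, so that
$P=\alpha+1/\nu$ and $Q=\alpha-1/\nu$. Regard $u,v,r$ as independent variables.
From \eqref{eq:f},
\begin{align*}
 \nu f_0&=u+v+\nu\alpha(u-v)\;,\\
 \nu f_1&=1-r+\tfrac12(u-v)+\nu\big[u-v+\alpha(1+r)+\tfrac12\alpha(u+v)\big]\;,\\
 \nu f_2&=\tfrac12(1+r)+\tfrac18\nu f_0
 +\nu\big[1+r+\tfrac12(u+v)+\tfrac12\alpha(1-r)\big]\;.
\end{align*}
Put $g_0=\nu f_0$ and $g_1=\nu f_1$. Put $g_2=\nu f_2$ in case (ii) and
$g_2=(1+r)/2$ in case (iii). These are affine functions of $(u,v,r)$ whose
coefficients are analytic in $(\eta,\nu)$. At $\nu=0$ their linear parts are
independent and their common zero is $(-2,2,-1)$. For $(\eta,\nu)$ near
$(\eta_{\sup},0)$, they therefore have a unique common zero, close to $(-2,2,-1)$,
and there is an identity in $(u,v,r)$,
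\begin{equation} \label{eq:dual}
 v-r\eta-E(u+\eta)+\ell_0g_0+\ell_1g_1+\ell_2g_2=K\;,
\end{equation}
in which $\ell_i$ and $K$ are analytic functions of $(\eta,\nu)$ alone. Comparing
coefficients at $\nu=0$ gives
\[
 K=2(E+1)-\eta(E-1)\;,\qquad\ell_1=E+1\;,\qquad\ell_2=2(\eta+E+1)\;,
\]
with $\ell_0=(E-3-\eta)/4$ in case (ii) and $\ell_0=(E-1)/2$ in case (iii). Hence
all $\ell_i$ are positive near $(\eta_{\sup},0)$.

At $(\eta_{\sup},0)$ we have $K=0$ and, by \eqref{eq:num},
$\partial_\eta K=-\eta^2/(\eta-2)$. To obtain $\partial_\nu K$, differentiate
\eqref{eq:dual} with $(u,v,r)$ held at $(-2,2,-1)$. There
$\partial_\nu g_0=-4\alpha$ and $\partial_\nu g_1=-4$, while $\partial_\nu g_2$ is
$\alpha/2$ in case (ii) and $0$ in case (iii). This gives
\[
 \partial_\nu K=\frac{2\eta^2\min\{\alpha,0\}-8ah}{\eta-2}\;.
\]
By the implicit function theorem, $K=0$ has an analytic solution $\eta(\nu)$ with
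$\eta(0)=\eta_{\sup}$, and $\sigma=\eta(\nu)/h$ has the expansion \eqref{eq:asym}.
For small $\nu>0$, we have $\alpha<0$ in case (ii). In case (iii) we have
$\eta(\nu)<\eta_{\sup}\le ah$, so $\alpha>0$.

Fix such a $\nu$, set $\eta=\eta(\nu)$, and let $(u,v,r)$ be the common zero of the
$g_i$. By \eqref{eq:dual} it satisfies \eqref{eq:v}. It thus corresponds to the
positive gains
\begin{equation} \label{eq:gainslarge}
 k_p=d\,\frac{E-r}{E+r}\;,\qquad k_i=\frac{(d+k_p)(u+\eta)}h\;,
\end{equation}
and $d/k_p\to\tanh(\eta_{\sup}/2)=\zeta_{\min}$ as $\nu\to0$.

\medskip\noindent\emph{The decay rate of these gains.} Since $f_0=0$, we have
$u+v=\nu\alpha(v-u)$ and
\begin{equation} \label{eq:f2}
 2\nu f_2=(1+2\nu)(1+r)+\nu\alpha\big[1-r+\nu(v-u)\big]\;,
\end{equation}
where the bracket is positive. We check that $|N|\le|M|$ on the imaginary axis. In
case (ii), $f_2=0$ and $\alpha<0$ give $r>-1$, so $|r|<1$. The even polynomial
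\[
 M(z)M(-z)-N(z)N(-z)=e^{-z/2}\big[F(z)M(-z)+F(-z)N(z)\big]
\]
vanishes to order at least three at the origin. It therefore equals $(1-r^2)z^4$,
which is non-negative on the axis. In case (iii), $r=-1$, so $f_2>0$ by
\eqref{eq:f2}. Moreover, $uP=vQ$ gives
\[
 |M(j\omega)|^2-|N(j\omega)|^2=(P^2-Q^2)(1-v^2/P^2)\,\omega^2\ge0\;,
\]
because $P^2-Q^2=4\alpha/\nu>0$ and $P>v>0$ for small $\nu$.

Let $\tau=-u>0$ and $\phi(z)=-e^{-z}N(z)/\big((z+\tau)(z+P)\big)$. Then
\[
 e^{-z/2}F(z)=(z+\tau)(z+P)\left(\phi(z)-\frac{\tau-z}{\tau+z}\right)\;.
\]
As $f_0=f_1=0$, we have $\phi(z)=1-2z/\tau+O(z^2)$. The function $\phi$ is
non-constant, bounded and analytic on the closed right half-plane, and $|\phi|\le1$
on its boundary. By the Phragm\'en--Lindel\"of and maximum principles, $|\phi|<1$ in
$\mathbb C_+$. Thus $H=(1+\phi)/(1-\phi)$ has positive real part in $\mathbb C_+$,
and $zH(z)\to\tau$ as $z\to0$.

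We now remove the pole at the origin, as in network synthesis \citep{brune1931}. In
the Herglotz representation of $H$, the term $\tau/z$ is the contribution of the
point mass at the origin, so $\re(H-\tau/z)\ge0$ in $\mathbb C_+$. A zero of $F$ in
$\mathbb C_+$ would be a zero of $H-\tau/z$. The open mapping theorem would then
give $H\equiv\tau/z$, that is, $F\equiv0$, which is false. Hence the gains
\eqref{eq:gainslarge} have $\gamma=\sigma$.

\medskip\noindent\emph{Optimality.} Take any gains with the same $d$ and with
$\gamma\ge\sigma$. They satisfy \eqref{eq:v}, and $g_0,g_1,g_2\ge0$ by
Proposition~\ref{prop:nec}. Since $K=0$ and all $\ell_i>0$, identity \eqref{eq:dual}
forces $g_0=g_1=g_2=0$. So the gains are \eqref{eq:gainslarge}, and
$\sigma_d^\ast=\sigma$.
\end{proof}

\subsection{The least upper bound over all tunings}

We can now optimize over the impedance as well.

\begin{theorem} \label{thm:main}
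Consider the loop \eqref{eq:p} with $a\in\mathbb R$ and $b,h>0$. Let $\sigma^\ast$
be the least upper bound on its decay rate over all $k_p,k_i\ge0$ and $d>0$.
\begin{enumerate}
 \item[(i)] If $ah<\vartheta$, then $\sigma^\ast=\sigma_{\sup}$, and no tuning
 attains this value.
 \item[(ii)] If $ah\ge\vartheta$, then $\sigma^\ast$ is the positive solution of
 \begin{equation} \label{eq:main}
  \sigma\,(1+e^{h\sigma})=2a\;.
 \end{equation}
 It is attained by exactly one tuning, namely
 \begin{equation} \label{eq:opt}
  k_p=\frac ab\;,\qquad k_i=\frac{\sigma^\ast(2a-\sigma^\ast)}b\;,\qquad
  d=\frac{a-\sigma^\ast}b\;.
 \end{equation}
\end{enumerate}
In particular, $\sigma^\ast>\sigma_{\sup}$ if and only if $ah>\vartheta$, and
\[
 h\sigma^\ast=\ln(2ah)-\ln\ln(2ah)+o(1)\qquad\text{as }ah\to\infty\;.
\]
\end{theorem}

\begin{proof}
With $q=a-bd-\sigma$, condition \eqref{eq:crit} becomes
\begin{equation} \label{eq:critq}
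 \sigma(1+e^{h\sigma})+\big(e^{h\sigma}|q|+q\big)\le2a\;.
\end{equation}
For $\sigma>0$, the second term is non-negative and vanishes only at $q=0$. The
first term is strictly increasing and equals $2\vartheta/h$ at $\sigma_{\sup}$.

(i) Here \eqref{eq:critq} fails at $\sigma=\sigma_{\sup}$ for every $d$. By
Proposition~\ref{prop:above}, every tuning has $\gamma<\sigma_{\sup}$. By
Proposition~\ref{prop:large}, $\sigma_d^\ast\to\sigma_{\sup}$ as $d\to\infty$.

(ii) The solution $\sigma$ of \eqref{eq:main} satisfies
$\sigma_{\sup}\le\sigma<a$. For this $\sigma$, \eqref{eq:critq} holds only when
$bd=a-\sigma$, and then with equality. By Proposition~\ref{prop:above}, exactly one
tuning has $\gamma\ge\sigma$, and for it $\gamma=\sigma$. Since
$bd=\sigma(e^{h\sigma}-1)/2$, the gains \eqref{eq:gains} reduce to \eqref{eq:opt}.

Finally, $\eta=h\sigma^\ast$ satisfies $\eta+\ln\eta+\ln(1+e^{-\eta})=\ln(2ah)$ when
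$ah\ge\vartheta$. This gives the asymptotic formula.
\end{proof}

\begin{remark}
Under \eqref{eq:opt}, the product of the reflection coefficients \eqref{eq:refl} is
the constant $e^{-h\sigma^\ast}$, and
\[
 p(s)=(d+k_p)(s+\sigma^\ast)(s+2a-\sigma^\ast)\big(1-e^{-h(s+\sigma^\ast)}\big)\;.
\]
The optimal ratio is $d/k_p=\tanh(h\sigma^\ast/2)$. It equals $\zeta_{\min}$ at
$ah=\vartheta$ and tends to the matched value $1$ as $ah\to\infty$. The values
$h\sigma^\ast=3$, $4$ and $5$ occur at $ah\approx31.6$, $111.2$ and $373.5$.
\end{remark}

\begin{remark}
The failure of the plant-independent bound can be checked by hand. For $a=32$ and
$b=h=1$, the tuning $(k_p,k_i,d)=(32,183,29)$ gives
\[
 p(s)=(s+3)(s+61)(61-3e^{-s})\;.
\]
Since $61/3>e^3$, its decay rate is $3>\sigma_{\sup}$. This contradicts
Proposition~3 of \citet{castanos2015}. It is consistent with their Theorem~1, which
concerns only the plane $d=\zeta_{\min}k_p$, where the condition $|r|\le1$ already
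limits the rate to $\sigma_{\sup}$.
\end{remark}

\begin{remark}
Exceeding $\sigma_{\sup}$ does not require exact knowledge of the loop. Let
$ah>\vartheta$ and $\sigma_{\sup}<\sigma<\sigma^\ast$, and take $bd=a-\sigma$, so
that $Q=0$ and $P>\eta(E-1)$. Choose $r=-1$ and $u>0$ so small that $v<P$. The
small-gain argument in Proposition~\ref{prop:above} uses only $|Q|\le u$ and
$0<v\le P$, and these persist under small changes of $a$ and $b$. The same gains
also ensure $\gamma\ge\sigma$ for every actual delay $h'\in(0,h]$, because
$|e^{-h's}|<e^{h\sigma}$ when $\re s>-\sigma$.
\end{remark}

These results lead to the following design procedure.
\begin{enumerate}
 \item[\textbf{(i)}] Compare $ah$ with $\vartheta$.
 \item[\textbf{(ii)}] If $ah\ge\vartheta$, solve \eqref{eq:main} and use
 \eqref{eq:opt}. For a rate $\sigma\in[\sigma_{\sup},\sigma^\ast]$, pick any $d$ in
 \eqref{eq:interval} and use \eqref{eq:gains}.
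 \item[\textbf{(iii)}] If $ah<\vartheta$, take $d$ large and use
 \eqref{eq:gainslarge}. The remaining distance to $\sigma_{\sup}$ is given by
 \eqref{eq:asym}.
\end{enumerate}

\section{Concluding Remarks} \label{sec:conc}

The best decay rate of a PI-controlled first-order plant behind a scattering channel
has been determined for all $a\in\mathbb R$ and $b,h>0$. Two designs compete. One
lets the impedance and the gains tend to infinity and approaches $2.3994/h$ for
every plant. The other uses finite gains and makes the round-trip reflection
independent of frequency. The second is strictly better exactly when the delay
exceeds $\vartheta\approx14.415$ time constants of a stable plant, and its advantage
then grows like $\ln(ah)$.

For a prescribed impedance, the optimum $\sigma_d^\ast$ has been found when the rate
$\sigma_{\sup}$ is attainable and when $d$ is sufficiently large. In the latter
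regime it is given by a triple real root only if $ah<\eta_{\sup}$. We have not
determined $\sigma_d^\ast$ for the other impedances. By
Proposition~\ref{prop:above}, they all yield rates below $\sigma_{\sup}$, so they do
not affect the global optimum.

\begin{thebibliography}{99}

\bibitem[Anderson and Spong(1989)]{anderson1989}
R.~J. Anderson and M.~W. Spong. Bilateral control of teleoperators with time delay.
\emph{IEEE Trans. Autom. Control}, 34:494--501, 1989.

\bibitem[Boussaada et~al.(2021)]{boussaada2021}
I.~Boussaada, G.~Mazanti, and S.-I. Niculescu. The generic
multiplicity-induced-dominancy property from retarded to neutral delay-differential
equations: When delay-systems characteristics meet the zeros of Kummer functions.
arXiv:2107.11363, 2021.

\bibitem[Boussaada et~al.(2022)]{boussaada2022}
I.~Boussaada, G.~Mazanti, S.-I. Niculescu, and A.~Benarab. MID property for delay
systems: Insights on spectral values with intermediate multiplicity.
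arXiv:2209.06757, 2022.

\bibitem[Brune(1931)]{brune1931}
O.~Brune. Synthesis of a finite two-terminal network whose driving-point impedance
is a prescribed function of frequency. \emph{J. Math. and Phys.}, 10:191--236, 1931.

\bibitem[Casta\~nos et~al.(2015)]{castanos2015}
F.~Casta\~nos, E.~Estrada, S.~Mondi\'e, and A.~Ram\'irez. Passivity-based PI control
of first-order systems with I/O communication delays: A complete $\sigma$-stability
analysis. arXiv:1507.01146, 2015. All statement numbers and comments in the text
refer to the arXiv version.

\bibitem[Hale and Verduyn~Lunel(1993)]{hale}
J.~K. Hale and S.~M. Verduyn~Lunel. \emph{Introduction to Functional Differential
Equations}. Springer, New York, 1993.

\bibitem[Levin(1980)]{levin}
B.~Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. American
Mathematical Society, revised edition, 1980.

\bibitem[Ma et~al.(2022)]{ma2022}
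D.~Ma, I.~Boussaada, J.~Chen, C.~Bonnet, S.-I. Niculescu, and J.~Chen. PID control
design for first-order delay systems via MID pole placement: Performance vs.\
robustness. \emph{Automatica}, 137, 2022.

\bibitem[Mazanti et~al.(2020)]{mazanti2020}
G.~Mazanti, I.~Boussaada, S.-I. Niculescu, and Y.~Chitour. Effects of roots of
maximal multiplicity on the stability of some classes of delay
differential-algebraic systems: The lossless propagation case. arXiv:2002.00078,
2020.

\bibitem[Niemeyer and Slotine(1991)]{niemeyer1991}
G.~Niemeyer and J.-J.~E. Slotine. Stable adaptive teleoperation. \emph{IEEE J.
Oceanic Eng.}, 16:152--162, 1991.

\bibitem[Silva et~al.(2001)]{silva2001}
G.~J. Silva, A.~Datta, and S.~P. Bhattacharyya. PI stabilization of first-order
systems with time delay. \emph{Automatica}, 37:2025--2031, 2001.

\end{thebibliography}

\end{document}
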